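# Differentially Private Top-k Selection via Stability with Several Counts per Element

Claude

*Autonomous unpublished manuscript*

## Abstract

Carvalho, Wang, Gondara and Miao showed that the most frequent elements of a dataset can be released privately, as an unordered set, once the gap below them is logarithmic. We determine how far this extends when each element has $d$ counts. A top set is now a set with no member dominated by an outside element, and its gap is the number of users needed to destroy that property. Given at most $n$ users and the promise that some top set of size between $k$ and $2k$ has gap at least $G$, the task is to output any top set in that size range.

For fixed $d\ge2$, $1/n\le\varepsilon\le1$, $0<\delta\le1/n$ and a large enough universe, the least gap that permits $(\varepsilon,\delta)$-differential privacy is
$$\frac1\varepsilon\min\Big\{\sqrt k,\ (\varepsilon n)^{\frac{d-1}{d+1}}\Big\},$$
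up to factors polylogarithmic in $n$, $k$ and $1/\delta$. Thus logarithmic gaps already fail with two counts. The lower bound holds for every private algorithm. The upper bound works on an unknown domain and does not depend on its size.

## 1 INTRODUCTION

A shop that records which products its users view, and separately which they buy, has two counts per product and no canonical way to combine them. Any list of its leading products should still meet one requirement: it should not contain a product while omitting another that does at least as well on both counts. We call such a list a *top set*. These are exactly the sets that come out strictly on top under some monotone rule for combining the counts.

For one count, the Top Stable algorithm (**TS**) of Carvalho et al. [1] privately identifies a top set of size between $k$ and $\bar k$. It needs a gap of only $O(\log(\bar k/\delta)/\varepsilon)$ between consecutive sorted counts somewhere in that range. Selecting elements one at a time costs a further factor of about $\sqrt k$ [2]. The authors of [1] also offer their construction as a framework for general queries. This raises the question of whether a stable set, however large, is always about as cheap as a single query.

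With one count, the top sets form a chain, so there is at most one of each size. With two counts there can be exponentially many. The choice among them can reveal a user even if the chosen set is very stable. We show that this cost is unavoidable, and that it is governed by
$$\Gamma(k)=\frac1\varepsilon\min\Big\{\sqrt k,\ (\varepsilon n)^{\frac{d-1}{d+1}}\Big\}.$$

The exponent has a geometric meaning. At resolution $G$, the boundary of a top set can cross about $(n/G)^{d-1}$ cells. One private decision per cell calls for noise of order $(n/G)^{(d-1)/2}/\varepsilon$, and equating this with $G$ gives the second term. For $d=1$ the boundary is a point and $\Gamma(k)=1/\varepsilon$, in agreement with [1].

### 1.1 CONTRIBUTIONS

Throughout, $d$ is fixed and $1/n\le\varepsilon\le1$. The lower bounds assume $\delta\le1/n$.

**A lower bound.** For $d\ge2$, any $\bar k\ge k$ and a universe of at least $(2k+1)(\bar k+2)$ elements, success with probability $2/3$ requires a gap of $\Omega(\Gamma(k))$ (Theorem 6.2). The algorithm may know the domain and read every record. With enough users and a small constant failure probability, polynomial lower bounds persist on universes of $5\bar k$ elements (Theorem 6.3).

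**An algorithm.** For $\bar k\ge2k$, a gap of $O(\Gamma(\bar k)\log^3(n\bar k/\delta))$ suffices for constant failure probability (Theorem 4.3). This matches the lower bound up to logarithmic factors when $\bar k=O(k)$. The algorithm privately constructs a monotone score with a one-dimensional gap, and then releases the set above that gap.

**Exactly $k$ elements.** For $d=2$, a second algorithm handles $\bar k=k$. It matches the lower bound up to logarithmic factors, which now also involve a known bound on the universe size (Theorem 5.2).

Table 1: Optimal gap for $\bar k=2k$, constant $\varepsilon$, $\delta=1/n$ and a large universe, ignoring logarithmic factors.

| Counts per element | 1 (from [1]) | 2 | 3 | $d$ |
|---|---|---|---|---|
| Gap | $1$ | $\min\{\sqrt k,n^{1/3}\}$ | $\min\{\sqrt k,n^{1/2}\}$ | $\min\{\sqrt k,n^{(d-1)/(d+1)}\}$ |

### 1.2 RELATED WORK

Releasing an answer after privately testing its stability goes back to Dwork and Lei [4] and Thakurta and Smith [5]. Zhu and Wang [3] replaced the sparse vector step of **TS** with a private choice of the largest gap, and our last phase is their procedure. These methods need the ranking score to be given.

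Two direct approaches apply when it is not. Scoring every candidate set, in the spirit of the general framework of [1], costs the logarithm of the number of candidates. On $M$ elements this gives a gap of $O(\bar k\log M/\varepsilon)$. Adding Gaussian noise to every count of a known domain gives $\tilde O(\sqrt M/\varepsilon)$. We know of no earlier work that bounds the gap for this problem more closely.

Approximate top-$k$ selection has been studied further on known [6] and unknown [7] domains, and Farias et al. [8] study private selection with several objectives. These guarantees do not make the output a top set. The lower bounds of [9, 10] concern one count, where a promised gap removes the difficulty.

We borrow several ideas. Monotone aggregation and the skyband come from database research [11, 12]. Lemma 6.1 is a variant of the standard fingerprinting argument [10, 13, 14], using the prior of Tardos [13]. The midpoint recursion of Section 5 follows Savitch [15], and a similar recursion is used for private quantiles in [16].

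## 2 PRELIMINARIES

The universe has $M>\bar k$ elements. Each user contributes a vector in $\{0,1\}^d$ to each element, and $c_i\in\mathbb N^d$ is the total for element $i$. We write $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise, and distances are in $\ell_\infty$. We assume $0<\delta<1/2$ and $0<\beta\le1/3$. Hidden constants depend only on $d$.

### 2.1 DIFFERENTIAL PRIVACY

**Definition 2.1.** *Two datasets are neighbors if one is obtained from the other by adding a user. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.*

To *select* means to run the exponential mechanism [17]. Among at most $N$ options, whose scores change by at most 1 between neighbors, it picks one with probability proportional to $\exp(\varepsilon_0\cdot\text{score}/2)$. This is $(\varepsilon_0,0)$-DP. It misses the best score by more than $(2/\varepsilon_0)\ln(N/\gamma)$ with probability at most $\gamma$.

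By advanced composition [18], $Q$ adaptive selections are $\big(\varepsilon_0\sqrt{2Q\ln(1/\delta')}+Q\varepsilon_0(e^{\varepsilon_0}-1),\ \delta'\big)$-DP for every $\delta'>0$. We always take $\varepsilon_0=\varepsilon/\sqrt{32Q\ln(2/\delta)}$ and a positive integer $\alpha$ with
$$\alpha\ge\max\Big\{\frac2{\varepsilon_0}\ln\frac{2NQ}\beta,\ \frac1\varepsilon\ln\frac2{\beta\delta}\Big\}.\tag{1}$$
A selection is *accurate* if its score is within $\alpha$ of the best. The facts above give the following.

**Lemma 2.2.** *A sequence of at most $Q$ selections is $(\varepsilon/2,\delta/2)$-DP. With probability at least $1-\beta/2$, all of them are accurate.*

### 2.2 STABILITY WITH SEVERAL COUNTS

**Definition 2.3.** *Element $j$ dominates $i$ if $c_j\ge c_i$. The lead of $i$ over $j$ and the gap of a set $S$ are*
$$\rho(i,j)=\max_{a\le d}(c_{i,a}-c_{j,a}),\qquad g(S)=\min_{i\in S,\ j\notin S}\rho(i,j).$$
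*We call $S$ a top set if $g(S)\ge1$, that is, if no outside element dominates a member.*

One user changes each lead by at most 1, and adding users who contribute only to $j$ lowers $\rho(i,j)$ at that rate. So the gap of a top set is exactly the number of users needed to make it stop being one. For $d=1$ it is the gap used in [1].

**Definition 2.4.** *An algorithm succeeds at gap $G$, a positive integer, if the following holds on every dataset of at most $n$ users. If some set $S$ has $k\le|S|\le\bar k$ and $g(S)\ge G$, then with probability at least $1-\beta$ the output is a top set of size between $k$ and $\bar k$.*

Privacy is required on all datasets. Our algorithms clip every count at $n$. Adding a user still raises each clipped count by 0 or 1.

For a finite nonempty $U\subset\mathbb Z^d$, define the score
$$\phi_U(x)=\max_{p\in U}\ \min_{a\le d}\,(x_a-p_a).$$
It is monotone, and $\phi_U(x+t\mathbf 1)=\phi_U(x)+t$. Once $U$ is public, the usual stability test applies.

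**Algorithm 1** Release: stability test for a public score

```
Release(U, r)
1: Sort the values φ_U(c_i) as h_1 ≥ h_2 ≥ ...
2: If h_r − h_{r+1} − 1 + Lap(2/ε) > 2 ln(1/δ)/ε,
       output the first r elements as an unordered set
3: Else output ⊥
```

**Lemma 2.5** (as in [1, 5])**.** *The quantity $h_r-h_{r+1}$ changes by at most 1 between neighbors, and Release is $(\varepsilon/2,\delta/2)$-DP. If $h_r-h_{r+1}\ge3\alpha$, it outputs a top set of size $r$ with probability at least $1-\beta/4$.*

*Proof.* Adding a user raises each score, and hence each $h_j$, by 0 or 1. So the test is $(\varepsilon/2,0)$-DP. If the sets of the first $r$ elements differ between two neighbors, then $h_r-h_{r+1}\le1$ on both, and each passes the test with probability at most $\delta/2$. This proves privacy.

If $h_r-h_{r+1}\ge3\alpha$, then (1) and the Laplace tail bound give failure probability at most $\beta/4$. The first $r$ elements form a top set because $\phi_U$ is monotone. □

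## 3 PRIVATE TOP SET SELECTION

Assume $\bar k\ge2k$. The algorithm has three phases. It first finds two nested sets, both of acceptable size. It then shrinks their difference to nothing, which produces a score $\phi_U$ with a large gap. Finally it calls Release. No element is named before this last step.

The parameters are
$$w=3\alpha,\quad H=\lceil d\log_2(n+1)\rceil,\quad L=\lceil\log_2(4\bar k/\beta)\rceil,\quad T=(L+2H+4)w,$$
$$J=(\lceil n/w\rceil+1)^{d-1},\quad R=\min\{J,4^{d-1}\bar k\},\quad Q=H+2(L+1)R+1,\quad N=(n+2)^d+\bar k.$$
Here $\alpha$ is the least positive integer for which these values satisfy (1).

**Filtrations.** A set is *$t$-closed* if, whenever it contains $i$, it contains every $j$ with $\rho(i,j)\le t$. Let $C_t(I)$ be the smallest $t$-closed superset of $I$. It consists of the elements reachable from $I$ by steps of lead at most $t$, so $C_t$ commutes with unions.

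A *filtration* assigns to each dataset a chain $F_0\subseteq\dots\subseteq F_T$, such that $F_t$ is $t$-closed and $F_t(D)\subseteq F_{t+1}(D')$ for all neighbors $D,D'$. We use two kinds. For $P\subseteq\{0,\dots,n\}^d$ and for a score $\phi_U$, let
$$F^P_t=C_t\big(\{i:\ \mathrm{dist}(c_i,P)\le t\ \text{ and }\ |C_{3T-t}(\{i\})|\le\bar k\}\big),$$
$$E^U_t=C_t\big(\{i:\ \phi_U(c_i)\ge-t\}\big).$$
In both cases we call the elements inside the braces *seeds*. Let $\kappa(P)$ be the least $t\le T$ with $|F^P_t|\ge k$, or $T+1$ if there is none.

**Covering a filtration.** The main subroutine approximates the lower boundary of $F_s$ by public points, where $0\le s\le T-w$. A *column* is one of the $J$ vectors $y\in\{0,w,\dots,w\lceil n/w\rceil\}^{d-1}$.

For $z\in\{0,\dots,n\}$, let $\tau(y,z)$ be the least $u\in\{0,\dots,w\}$ such that either $|F_{s+u}|>\bar k$, or some $i\in F_{s+u}$ satisfies
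$$y_a-w-u\le c_{i,a}\le y_a+u\quad(a<d),\qquad c_{i,d}\le z+u.\tag{2}$$
If there is no such $u$, put $\tau(y,z)=w+1$. Also put $\tau(y,-1)=w+1$ and $\tau(y,n+1)=0$. Then $\tau(y,z)$ is nonincreasing in $z$.

**Algorithm 2** Cover: public outline of $F_s$

```
Cover(F, s)
1: U ← ∅
2: repeat R times
3:     Select a column y not chosen before, with score −τ(y,n)
4:     Select z in {0,...,n+1}, with score
           min{ 2α − τ(y,z), τ(y,z−1) − 2α }
5:     If z ≤ n, add the point (y,z) + (w,...,w) to U
6: Return U
```

**Algorithm 3** **PTS**: Pareto Top Stable

```
PTS(D)
 1: P ← {0,...,n}^d and s ← (L+3)w
 2: while |P| > 1
 3:     Split P by a fixed rule into P_1, P_2, with sizes differing by at most 1
 4:     Select among P_1, P_2, "stop", with scores −κ(P_1), −κ(P_2), −(s+5α)
 5:     If "stop", leave the loop
 6:     Else P ← the selected part and s ← s + 2w
 7: F ← F^P
 8: for l = 0,...,L
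 9:     U ← Cover(F, s); if U is empty, output ⊥ and halt
10:     F ← E^U; with probability 1/2, s ← s − w
11: Select r in {k,...,k̄}, with score h_r − h_{r+1} computed from φ_U
12: Output Release(U, r)
```

On every run, each call of Cover has $3w\le s\le T-w$. The privacy proof rests on one lemma.

**Lemma 3.1.** *$F^P$ and $E^U$ are filtrations. The values $\kappa(P)$ and $\tau(y,z)$ change by at most 1 between neighbors.*

*Proof.* A step of lead at most $t$ in $D$ has lead at most $t+1$ in a neighbor $D'$. Hence $C^D_t(I)\subseteq C^{D'}_{t+1}(I)$, and by symmetry $C^{D'}_{3T-t-1}(\{i\})\subseteq C^D_{3T-t}(\{i\})$.

Distances to $P$ and values of $\phi_U$ change by at most 1. So for both kinds of filtration, a seed at level $t$ in $D$ is a seed at level $t+1$ in both $D$ and $D'$. Taking closures proves the first claim.

Each of $\kappa$ and $\tau$ is the first index at which a condition holds, capped at one more than the last index. If the condition holds at some index in $D$, it holds at the next index in $D'$. This proves the second claim. □

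**TS** reads only the largest $\bar k+1$ counts, and **PTS** has a corresponding property. Order the elements by decreasing coordinate sum, breaking ties by label. The *skyband* consists of the elements dominated by at most $\bar k$ earlier ones. For $d=1$ it is the first $\bar k+1$ elements. For $d\ge2$ it may be larger.

**Theorem 3.2.** ***PTS** is $(\varepsilon,\delta)$-DP. It can be run from the skyband alone, without knowing the universe or its size.*

*Proof.* Lines 1–11 use the data only through at most $Q$ selections, each with at most $N$ options. Their scores have sensitivity 1 by Lemmas 2.5 and 3.1. Lemma 2.2, composed with Lemma 2.5, gives privacy.

An element $j$ outside the skyband is dominated by $\bar k+1$ elements inside it, namely its first $\bar k+1$ earlier dominators. If $\rho(i,j)\le t$, the same holds with any of these in place of $j$. So the closure of a subset of the skyband, computed inside the skyband, is either the true closure or has more than $\bar k$ elements. In the second case the true closure does too.

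Such a $j$ is never a seed of $F^P$. If it is a seed of $E^U_t$, so are its dominators. Thus for both kinds of filtration, the skyband determines whether $|F_t|>\bar k$, and determines $F_t$ otherwise. This is all that $\kappa$ and $\tau$ use.

Finally, break ties in $\phi_U$ by the order above. Then the first $\bar k+1$ elements under $\phi_U$ lie in the skyband, which covers Lines 11–12. □

## 4 UTILITY ANALYSIS

We analyze the first phase, then one call of Cover, and then the whole algorithm.

**Lemma 4.1.** *Suppose that some $S$ has $k\le|S|\le\bar k$ and $g(S)>3T$, and that the selections in Line 4 are accurate. Then at Line 7,*
$$k\le|F^P_s|\le|F^P_{s+w}|\le\bar k.$$

*Proof.* The set $S$ is $3T$-closed, so all its members are seeds for the initial $P$. Thus $|F^P_s|\ge k$ at the start. If a part $P_j$ is selected, comparison with "stop" gives $\kappa(P_j)\le s+6\alpha=s+2w\le T$. So the lower bound is preserved.

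If "stop" is selected, both parts have $\kappa\ge s+4\alpha>s+w$. Then $F^P_{s+w}=F^{P_1}_{s+w}\cup F^{P_2}_{s+w}$ has fewer than $2k\le\bar k$ elements.

Otherwise the loop ends with $P$ a single point. Put $t=s+w\le T$ and fix a seed $i$ of $F^P_t$. Every seed $j$ has $\rho(i,j)\le2t\le3T-t$. Hence $F^P_t\subseteq C_{3T-t}(\{i\})$, and this set has at most $\bar k$ elements because $i$ is a seed. □

**Lemma 4.2.** *Suppose that $|F_{s+w}|\le\bar k$ and that the selections in Cover$(F,s)$ are accurate. If $F_s$ is nonempty, then so is $U$, and*
$$F_s\subseteq\{i:\phi_U(c_i)\ge-2w\},\qquad E^U_{s+w}\subseteq F_{s+w}.\tag{3}$$

*Proof.* By the size assumption, only condition (2) matters in the definition of $\tau$.

*Columns.* With $u\le w$, a given element satisfies (2) for at most $4^{d-1}$ columns. So at most $R$ columns have $\tau(y,n)\le w$. While some column with $\tau(y,n)=0$ remains unselected, each selected column has $\tau(y,n)\le\alpha\le w$. It follows that every column with $\tau(y,n)=0$ is selected.

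*Heights.* In Line 4, the least $z$ with $\tau(y,z)\le2\alpha$ has nonnegative score. So the selected $z$ satisfies
$$\tau(y,z)\le w,\qquad\tau(y,z-1)\ge\alpha>0.\tag{4}$$

*First inclusion.* Let $i\in F_s$, and obtain $y$ by rounding its first $d-1$ counts up to multiples of $w$. Then $\tau(y,z')=0$ for all $z'\ge c_{i,d}$. So $y$ is selected, and (4) forces $z\le c_{i,d}$. The point $p=(y,z)+w\mathbf 1$ is added to $U$, and $c_i\ge p-2w\mathbf 1$.

*Second inclusion.* By (2) and (4), each $p\in U$ satisfies $p\ge c_i$ for some $i\in F_{s+w}$. If $j$ is a seed of $E^U_{s+w}$, then for some such $p$ and $i$,
$$c_j\ge p-(s+w)\mathbf 1\ge c_i-(s+w)\mathbf 1.$$
So $\rho(i,j)\le s+w$. Since $F_{s+w}$ is $(s+w)$-closed, it contains every seed, and hence their closure. □

**Theorem 4.3.** *Let $d\ge1$, $\bar k\ge2k$, $1/n\le\varepsilon\le1$ and $\ell=\ln(n\bar k/(\beta\delta))$. Then **PTS** succeeds at gap $3T+1=O(\ell^3\,\Gamma(\bar k))$.*

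*Proof.* Let $A_l=F_s$ and $B_l=F_{s+w}$ at the start of round $l$. Suppose for now that all selections are accurate. Lemma 4.1 gives $k\le|A_0|\le|B_0|\le\bar k$. Since $s\ge3w$, Lemma 4.2 gives inductively
$$A_l\subseteq E^U_{s-w}\subseteq E^U_s\subseteq E^U_{s+w}\subseteq B_l.$$

The coin in Line 10 makes $(A_{l+1},B_{l+1})$ either $(E^U_{s-w},E^U_s)$ or $(E^U_s,E^U_{s+w})$. In both cases the sizes stay between $k$ and $\bar k$. Moreover, the two possible values of $B_{l+1}\setminus A_{l+1}$ are disjoint subsets of $B_l\setminus A_l$.

Let $X_l=|B_l\setminus A_l|$ if all selections before round $l$ were accurate, and $X_l=0$ otherwise. The coin is independent of the preceding selections, so $\mathbb EX_{l+1}\le\mathbb EX_l/2$. Hence $\Pr[X_L>0]\le\bar k2^{-L}\le\beta/4$.

So with probability at least $1-3\beta/4$, all selections are accurate and $A_L=B_L$. Apply (3) to the last call of Cover. The score $\phi_U$ is at least $-2w$ on $A_L$, and less than $-(s+w)\le-4w$ outside it. The gap at position $|A_L|$ therefore exceeds $6\alpha$, and the gap selected in Line 11 exceeds $5\alpha$. Lemma 2.5 adds at most $\beta/4$ to the failure probability.

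It remains to bound $T=O(\ell\alpha)$. We have $Q=O(\ell R)$ and $\ln(2NQ/\beta)=O(\ell)$. So (1) holds whenever $\alpha\ge C\ell^2\sqrt R/\varepsilon$, for a suitable constant $C$. Always $R=O(\bar k)$. If $\alpha\ge\varepsilon^{-1}(\varepsilon n)^{(d-1)/(d+1)}$, then also $n/w\le(\varepsilon n)^{2/(d+1)}$, which gives
$$\sqrt R\le\sqrt J=O\big((\varepsilon n)^{(d-1)/(d+1)}\big).$$
Hence the least valid $\alpha$ is $O(\ell^2\Gamma(\bar k))$. □

## 5 EXACTLY k ELEMENTS WITH TWO COUNTS

The experiments of [1] use $\bar k=k$, which Theorem 4.3 excludes. For $d=2$ we can handle this case, because the boundary of a top set is a staircase that can be built by repeated bisection. In this section the algorithm reads all counts and knows an upper bound $M$ on the universe size.

We reset the parameters to
$$w=(\lceil\log_2(k+1)\rceil+4)\alpha,\qquad b=\big\lceil\log_2(\min\{k,n/w+1\}+1)\big\rceil,$$
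with $Q=2^b$ and $N=(2n+1)^2(M+1)$. Again $\alpha$ is the least positive integer satisfying (1). If $3w>n$, no set of size $k$ has gap $3w$, and the algorithm outputs $\perp$.

Suppose $p_1\le p'_1$ and $p_2\ge p'_2$. The *hook* from $p$ to $p'$ runs right to $(p'_1,p_2)$ and then down to $p'$. The number of elements above it is
$$\mathrm{num}_D(p,p')=|\{i:\ p_1\le c_{i,1}<p'_1,\ c_{i,2}\ge p_2\}|.$$

A *state* is a pair $(p,\nu)$, with a point $p\in\{-w,\dots,n+w\}^2$ and a counter $\nu\in\mathbb Z_{M+1}$. Let $\sigma=(p,\nu)$ and $\sigma'=(p',\nu')$. If the hook exists and $\nu'-\nu\equiv\mathrm{num}_D(p,p')$, put $v_0(\sigma,\sigma')=\max\{0,\Delta-1\}$, where $\Delta$ is the distance from the hook to the nearest count vector. Otherwise put $v_0(\sigma,\sigma')=0$. For $l\ge1$ let
$$v_l(\sigma,\sigma')=\max_\mu\ \min\{v_{l-1}(\sigma,\mu),\,v_{l-1}(\mu,\sigma')\}.$$

**Algorithm 4** **SS**: Stable Staircase

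```
Split(σ, σ', l)
1: If l = 0, return
2: Select a state μ, with score min{ v_{l−1}(σ,μ), v_{l−1}(μ,σ') }
3: Split(σ, μ, l−1) and Split(μ, σ', l−1)

SS(D)
1: start ← ((−w, n+w), 0) and end ← ((n+w, −w), k)
2: Split(start, end, b)
3: U ← the points of start, end and all selected states
4: Output Release(U, k)
```

These scores do not have sensitivity 1, since one user can change $\mathrm{num}_D$ by a large amount. However, the counters are never released, and the change amounts to renaming them.

**Lemma 5.1.** *Let $D'$ be $D$ with one user added. There is a permutation $\pi$ of the states that preserves points, fixes start and end, and satisfies*
$$|v^D_l(\sigma,\sigma')-v^{D'}_l(\pi\sigma,\pi\sigma')|\le1\quad\text{for all }l,\sigma,\sigma'.$$

*Proof.* Write $c'_i$ for the counts in $D'$, and define
$$\psi(p)=|\{i:\ c_{i,1}<p_1\le c'_{i,1},\ c_{i,2}\ge p_2\}|,\qquad\pi(p,\nu)=(p,\nu-\psi(p)).$$
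The function $\psi$ vanishes at the start and end points.

Consider a hook from $p$ to $p'$. If some $c'_i$ lies on it, then $\Delta\le1$ in both datasets, and both values of $v_0$ are 0. Otherwise no element has $p_1\le c'_{i,1}<p'_1$ together with $c_{i,2}<p_2\le c'_{i,2}$. Therefore
$$\mathrm{num}_{D'}(p,p')-\mathrm{num}_D(p,p')=\psi(p)-|\{i:\ c_{i,1}<p'_1\le c'_{i,1},\ c_{i,2}\ge p_2\}|.$$
An element with $c_{i,1}<p'_1\le c'_{i,1}$ and $p'_2\le c_{i,2}<p_2$ would also land on the hook. So the last term equals $\psi(p')$.

Thus the counter condition holds for $(\sigma,\sigma')$ in $D$ exactly when it holds for $(\pi\sigma,\pi\sigma')$ in $D'$. Since $\Delta$ changes by at most 1, the claim holds for $l=0$. It follows for all $l$ by induction, because $\pi$ is a bijection. □

**Theorem 5.2.** *Let $d=2$, $\bar k=k$ and $1/n\le\varepsilon\le1$. Then **SS** is $(\varepsilon,\delta)$-DP and succeeds at gap $3w=O\big(\Gamma(k)\ln^{5/2}(nM/(\beta\delta))\big)$.*

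*Proof.* *Privacy.* Rename the states in the run on $D'$ by $\pi^{-1}$. By Lemma 5.1, the two runs are then the same adaptive sequence of selections, applied to scores that differ by at most 1. Lemma 2.2 applies to this pair of score systems. Renaming does not affect $U$, so $U$ is $(\varepsilon/2,\delta/2)$-DP. Lemma 2.5 completes the argument.

*Staircases.* Consider any chain of hooks from the start point to the end point, with endpoint set $V$. The function $\phi_V$ is 1-Lipschitz and vanishes on the chain. For $x\in[0,n]^2$, the diagonal through $x$ meets the chain, necessarily at $x-\phi_V(x)\mathbf 1$. So $|\phi_V(x)|$ is the distance from $x$ to the chain. Also, the values $\mathrm{num}_D$ along the chain sum to $|\{i:\phi_V(c_i)\ge0\}|$.

*Utility.* Let $|S|=k$ and $g(S)\ge3w$. Let $V$ consist of the start point, the end point, and the minimal points among $w\lfloor c_i/w\rfloor-w\mathbf 1$ for $i\in S$. These minimal points have distinct first coordinates, so there are at most $\min\{k,n/w+1\}$ of them. We have $\phi_V\ge w$ on $S$ and $\phi_V\le-w$ outside $S$. Use running totals as counters, and repeat the end state to obtain exactly $2^b$ hooks. This shows $v_b(\text{start},\text{end})\ge w-1$.

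With accurate selections, each level of the recursion loses at most $\alpha$. So every final hook has $v_0\ge w-1-b\alpha\ge3\alpha$. In particular all counter conditions hold. The number of elements with $\phi_U\ge0$ is then congruent to $k$ modulo $M+1$, and so equals $k$. Every element has $|\phi_U|>3\alpha$, so Lemma 2.5 applies.

Finally, $Q=O(\min\{k,n/w+1\})$. The calculation that ends Theorem 4.3 gives $\alpha=O\big(\Gamma(k)\ln^{3/2}(nM/(\beta\delta))\big)$. □

## 6 LOWER BOUNDS

We place many small selection problems at mutually incomparable locations, so that each always has a stable answer. A large top set must answer many of them. The next lemma bounds the cost of doing so.

**Lemma 6.1.** *Let $\varepsilon\le1$, and let $\mathcal A$ be an $(\varepsilon,\delta)$-DP algorithm that takes rows in $\{0,1\}^q$ and outputs a set of pairs $(j,x)\in[q]\times\{0,1\}$. Say that $(j,x)$ occurs if some row has bit $x$ in column $j$. Suppose that on every input of $m$ rows, with probability at least $2/3$, the output has at least $q$ pairs and all of them occur. Then*
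$$m\ge\tfrac1{500}\min\{\sqrt q/\varepsilon,\ 1/\delta\}.$$

*Proof.* Draw $\theta_1,\dots,\theta_q$ independently. With probability $1/12$, column $j$ is *free* and $\theta_j$ is uniform on $(0,\pi/2)$. Otherwise $\theta_j$ is $0$ or $\pi/2$ with equal probability. Given $\theta$, draw independent bits $X_{uj}$ with mean $p_j=\sin^2\theta_j$, for $u\le m$. Put
$$Y_j=\mathbb 1[(j,1)\text{ is output}]-\mathbb 1[(j,0)\text{ is output}],\qquad f_j(t)=\mathbb E[Y_j\mid\theta_j=t].$$

Let $W=\sum_{j\text{ not free}}(2p_j-1)Y_j$. On success, $W$ counts the output pairs in columns that are not free, so $W\ge q-2\cdot\#\{\text{free columns}\}$. Always $W\ge-q$. Hence $\mathbb EW\ge q-q/6-2q/3=q/6$. Since $\mathbb EW=\frac{11}{24}\sum_j(f_j(\pi/2)-f_j(0))$, this last sum is at least $q/3$.

Let $Z_{uj}=(X_{uj}-p_j)/\sqrt{p_j(1-p_j)}$ for free $j$, and $Z_{uj}=0$ otherwise. Differentiating the law of column $j$ gives $f_j'(t)=2\,\mathbb E[Y_j\sum_uZ_{uj}\mid\theta_j=t]$ for $0<t<\pi/2$. Integrating,
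$$\sum_{u\le m}\mathbb E\langle Y,Z_u\rangle=\frac1{12\pi}\sum_j\big(f_j(\pi/2)-f_j(0)\big)\ge\frac q{36\pi}.\tag{5}$$

Let $Y'$ be computed with row $u$ removed. Fix $\theta$ and the data, and apply privacy to the positive and negative parts of $\langle\cdot,Z_u\rangle$. Each is bounded by $\|Z_u\|_1$. Averaging gives
$$\mathbb E\langle Y,Z_u\rangle\le\mathbb E\langle Y',Z_u\rangle+(e^\varepsilon-1)\,\mathbb E|\langle Y',Z_u\rangle|+2\delta\,\mathbb E\|Z_u\|_1.$$

Given $\theta$, the entries of $Z_u$ are independent of each other and of $Y'$, with mean 0 and variance at most 1. So the right side is at most $2\varepsilon\sqrt q+2\delta q$. With (5), this gives $1\le144\pi\,m\max\{\varepsilon/\sqrt q,\delta\}$. □

**Theorem 6.2.** *Let $d\ge2$, $\bar k\ge k$, $1/n\le\varepsilon\le1$, $\delta\le1/n$, $\beta\le1/3$ and $M\ge(2k+1)(\bar k+2)$. If an $(\varepsilon,\delta)$-DP algorithm succeeds at gap $G$, then $G\ge\Gamma(k)/(1000d)$.*

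*Proof.* Since $\Gamma(k)\le n$, we may assume $G\le n/(9d)$. Put $K=\lfloor n/(3dG)\rfloor$, so that $K\ge3$ and $K\ge n/(4dG)$. The *sites* are the points
$$3G\cdot\Big(y_1,\dots,y_{d-1},\ (d-1)(K-1)-\sum_ay_a\Big),\qquad y\in\{0,\dots,K-1\}^{d-1}.$$
They have equal coordinate sums. So each site exceeds every other site by at least $3G$ in some coordinate.

*Construction.* Let $q=\min\{k,\lfloor(K^{d-1}-1)/2\rfloor\}$, which is at least $\min\{k,K^{d-1}/4\}$. Put $\lambda=\lfloor k/q\rfloor$. We use $2q+1$ sites as follows:

- Each pair $(j,x)$ gets its own site, holding a *cluster* of $\lambda$ elements.
- One more site holds $k-q\lambda$ *padding* elements.
- Each of these sites also holds $\bar k+1$ *blockers*.

A fixed group of $3G(d-1)(K-1)$ users makes each of these elements' count vectors equal to its site. Any remaining elements of the universe have zero counts.

Given $2G$ rows in $\{0,1\}^q$, add one user per row. The user of row $X$ contributes $\mathbf 1$ to the padding and to the clusters $(j,X_j)$ for all $j$. There are at most $3dGK\le n$ users in total. Removing a row removes one user.

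*The promise always holds.* For each $j$, one of its two clusters is raised above its site by at least $G\mathbf 1$. Take one such cluster for each $j$, together with the padding. This set has exactly $k$ elements. Its members lead the blockers of their own site, and the zero elements, by at least $G$. They lead the elements of other sites by at least $3G-2G=G$.

*A correct output answers many columns.* A top set contains all or none of any group of elements with equal count vectors. So a top set of size at most $\bar k$ contains no blocker, and hence nothing that a blocker dominates. This excludes the zero elements and the clusters of pairs that do not occur. If the set has at least $k$ elements, it must contain at least $q$ whole clusters.

Reporting the pairs whose clusters are output therefore satisfies Lemma 6.1 with $m=2G$. Hence
$$1000\,G\ge\min\Big\{\frac{\sqrt k}\varepsilon,\ \frac1{2\varepsilon}\Big(\frac n{4dG}\Big)^{\frac{d-1}2},\ n\Big\}.$$
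If the first or third term is smallest, we are done. Otherwise
$$G\ge\Big(\frac n{4d}\Big)^{\frac{d-1}{d+1}}(2000\,\varepsilon)^{-\frac2{d+1}}\ge\frac{(\varepsilon n)^{(d-1)/(d+1)}}{640\,d\,\varepsilon}.\qquad\square$$

The blockers make the universe much larger than $\bar k$. With three counts they can be shared. With two counts they can be replaced by a thin wall that privacy itself prevents the algorithm from cutting.

**Theorem 6.3.** *Let $\bar k\ge k$, $M\ge5\bar k$, $\varepsilon\le1$, $\delta\le1/n$ and $\beta\le1/30$. Suppose that an $(\varepsilon,\delta)$-DP algorithm succeeds at gap $G$.*

1. *If $d\ge3$ and $n\ge k^{3/2}/\varepsilon$, then $G\ge\sqrt k/(1000\varepsilon)$.*
2. *If $d=2$, $n\ge2k$ and $\varepsilon k\ge1$, then $G=\Omega\big((k/\varepsilon^2)^{1/3}\big)$.*

*Proof.* We modify the previous construction. Its clusters and padding use at most $2k$ elements.

(1) Suppose $G$ is smaller. Take $q=k$ and the sites $(3Gy,\,3G(2k-y),\,0,\dots,0)$ for $0\le y\le2k$. Use a single group of $\bar k+1$ blockers at $(6Gk,6Gk,0,\dots,0)$. They dominate every cluster that is not raised. A cluster raised by at least $G\mathbf 1$ leads them by at least $G$ in the third count. There are at most $8Gk\le n$ users, so Lemma 6.1 gives a contradiction.

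(2) Put $G'=G+1$. We may assume $6G'\le k$, since $(k/\varepsilon^2)^{1/3}\le k$. In particular $\delta\le1/24$. Use the construction with $G'$ in place of $G$ and with $q=\lfloor k/(6G')\rfloor$. Take the sites $(3G'y,\,\Lambda-3G'y)$ for $0\le y\le2q$, where $\Lambda=6G'q\le k$.

Replace the blockers by one *wall* element at $(v,\Lambda-v)$ for each $0\le v\le\Lambda$, together with $\bar k$ further elements at $(0,\Lambda)$. The dataset has fewer than $2k$ users and uses at most $5\bar k$ elements. A cluster raised by $z\mathbf 1$ leads every wall element by at least $z$, so the promise holds with gap $G'$.

One additional user can make wall elements $v$ and $v+1$ equal for all even $v$ at once. It raises the first count of the former and the second count of the latter. The resulting dataset still satisfies the promise with gap $G$, so on it the output separates one of these pairs with probability at most $\beta$. On the original dataset, this probability is at most $e^\varepsilon\beta+\delta$. The same holds for odd $v$.

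Thus, except with probability $\beta+2(e^\varepsilon\beta+\delta)<1/3$, the output is correct and separates no consecutive wall elements. It omits the $\bar k+1$ equal elements at $(0,\Lambda)$. So it omits the whole wall, and hence every cluster that is not raised. Lemma 6.1 now gives $1000\,G'\ge\min\{\sqrt{k/(12G')}/\varepsilon,\ n\}$, which proves the claim. □

## 7 CONCLUSION

The logarithmic gap of [1] is the one-dimensional case of a bound that is polynomial in every higher dimension. For fixed $d\ge2$, $2k\le\bar k=O(k)$, $1/n\le\varepsilon\le1$, $\delta\le1/n$ and a large enough universe, the optimal gap is $\Gamma(k)$ up to logarithmic factors. For $d=2$ the same holds with $\bar k=k$, when logarithms of the universe size are allowed.

We have not determined the logarithmic factors. We also leave open the optimal gap for $d\ge3$ with $k\le\bar k<2k$, and for $d=2$ when the universe has $O(k)$ elements and $n$ is much larger than $k$.
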